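# Double Averaging and Gradient Projection: Sharp Rates, a Symmetry Obstruction, and Acceleration over Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth convex optimization over a directed network in which every agent has a private objective and a private constraint set. For this problem, Shahriari-Mehr and Panahi bound the optimality gap of their algorithm DAGP by $\mathcal O(1/\sqrt K)$ and its squared feasibility gap by $\mathcal O(1/K)$, under a spectral hypothesis. We show that the inequality behind their proof gives $\mathcal O(1/K)$ and $\mathcal O(1/K^2)$, and that these orders are optimal. We then determine when DAGP converges. For Laplacian gossip matrices satisfying their kernel condition, it converges with explicit parameters if the edge weights are symmetric. Otherwise, every choice of parameters diverges exponentially on some problem in $\mathbb R^4$. Finally, we modify DAGP so that it works on every strongly connected directed graph, with the same two gossip matrices and two broadcast vectors per round. The modified method reaches accuracy $\epsilon$ with $\mathcal O(\sqrt{L/\epsilon})$ gradient evaluations per node, independently of the topology, and $\mathcal O(1/\epsilon)$ communication rounds. Both orders are optimal.

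## I. Introduction

Suppose that $M\ge2$ agents, connected by one-way links, wish to solve

$$\min_{\mathbf x\in\mathbb R^m}\ \sum_{v=1}^M f^v(\mathbf x)\qquad\text{s.t.}\quad \mathbf x\in\bigcap_{v=1}^M S^v,\tag{1}$$

where only agent $v$ can evaluate $\nabla f^v$ or project onto $S^v$. On undirected networks, primal-dual methods handle (1) by multiplying with a consensus matrix and its transpose. On directed networks, the transpose cannot be applied by one round of communication.

DAGP [1], [2] was designed for this situation. It uses a fixed step-size and two gossip matrices. Its main guarantee [1, Theorem 2] is an optimality gap of $\mathcal O(1/\sqrt K)$ after $K$ iterations, provided that three matrices built from the network and the parameters are *proper*. This leaves open whether the rate is sharp, which networks admit convergent parameters, and what can be achieved on the other networks. We address these three questions.

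### A. Contributions

- **Sharp rate of DAGP (Theorem 1).** Whenever the aggregate inequality used in [1] holds, the $1/\sqrt K$ term of [1, Theorem 2] can be deleted at the price of a factor $4$. We prove this inequality for explicit parameters. For these parameters the iterates converge, and tail averages have error $o(1/K)$.

- **Range of validity (Theorem 2, Corollary 1).** Unless one explicit matrix is symmetric positive semidefinite, DAGP diverges on an instance of (1). For Laplacian gossip matrices under the assumptions of [1], this gives a complete characterization.

- **All strongly connected graphs (Theorem 3).** A modified method, A-DAGP, has error $\mathcal O(LR^2/N^2)$ after $N$ gradient evaluations. In terms of the number $K$ of rounds used, its error is $\mathcal O(LR^2/K^2+\tau GR/K)$. Here $R$ bounds the initial distance, $G$ bounds the optimal multipliers, and $\tau$ is a network constant. No balance, properness, or kernel condition is needed.

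- **Optimality (Theorem 4).** We give matching lower bounds, separately for the optimality gap and the consensus error.

### B. Literature Review

*1) Decentralized unconstrained optimization methods.* Push-DIGing [4] and Push-Pull [5] converge linearly on directed graphs under strong convexity, and [6] obtains an accelerated rate without it. Accelerated primal-dual methods for undirected graphs appear in [7]. Kovalev et al. [8] attain the optimal $\mathcal O(1/\epsilon)$ rounds for Lipschitz objectives, using gossip matrices whose row and column sums both vanish. Gharesifard and Cortés [9] show that a saddle-point flow can be unstable on a directed graph, and stabilize it by tuning a gain. The instability found here cannot be removed by tuning.

*2) Decentralized constrained optimization methods.* On undirected graphs, the rate $\mathcal O(1/K)$ is known for other algorithms [10]. Primal-dual sliding [11] combines it with the optimal number of gradient evaluations, and is the closest predecessor of Theorem 3.

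On directed graphs, projected subgradient methods use decaying step-sizes [12], [13]. The methods of [14], [15] have rate $\mathcal O(1/k)$ in outer iterations, but their consensus loops grow with $k$. The method of [16] computes an exact network average in each iteration, and both [15] and [16] solve local minimization problems. The asynchronous extension of DAGP [3] retains properness and the rate $\mathcal O(1/\sqrt K)$. We know of no earlier gossip method with the guarantees of Theorem 3 for private constraints on unbalanced directed graphs.

Several of our tools are borrowed. Varying the multiplier in a Lagrangian bound is standard in primal-dual analysis; see, e.g., [15]. Reusing a gradient for several rounds is the sliding technique [11]. Our tracking recursion is a dynamic form of surplus consensus [17]. It acts as error feedback, as in [8], and we analyze it by a small-gain argument, as in [4]. The lower bound adapts the chain constructions of [18], [19].

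### C. Paper organization

Section II gives the setup and the two algorithms. Section III states and proves the convergence and divergence results. The appendices treat the tracking protocols and the lower bound.

### D. Notation

Local vectors $\mathbf x^v$ are the rows of $\mathbf X\in\mathbb R^{M\times m}$, and likewise for other variables. We write $F(\mathbf X)=\sum_vf^v(\mathbf x^v)$, and $\mathrm P_S$ projects row $v$ onto $S^v$. The norm $\|\cdot\|$ is the Frobenius norm for variables and the spectral norm for matrices acting on them. Let $\mathbf J=\mathbf 1\mathbf 1^T/M$ and $\boldsymbol\Pi=\mathbf I-\mathbf J$. A matrix $\boldsymbol\Lambda$ is *zero-sum* if $\mathbf 1^T\boldsymbol\Lambda=\mathbf 0$. The normal cone of $S$ is $\partial I_S$, and $\dagger$ denotes the pseudoinverse.

### E. Preliminaries

**Definition 1 (Optimal pair).** A pair $(\mathbf x^*,\mathbf G^*)$ is optimal if $\mathbf G^*$ is zero-sum and its row $v$ lies in $\nabla f^v(\mathbf x^*)+\partial I_{S^v}(\mathbf x^*)$ for every $v$.

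Put $\mathbf X^*=\mathbf 1\mathbf x^{*T}$ and $F^*=F(\mathbf X^*)$. Call $\mathbf X$ *locally feasible* if $\mathbf x^v\in S^v$ for all $v$. For such $\mathbf X$, convexity gives

$$\mathcal L(\mathbf X):=F(\mathbf X)-F^*-\langle\mathbf G^*,\boldsymbol\Pi\mathbf X\rangle\ge0.\tag{2}$$

The network average $\bar{\mathbf x}$ of a locally feasible $\mathbf X$ satisfies

$$\sum_v\operatorname{dist}^2(\bar{\mathbf x},S^v)\le\sum_v\|\bar{\mathbf x}-\mathbf x^v\|^2=\|\boldsymbol\Pi\mathbf X\|^2.\tag{3}$$

Thus a bound on $\|\boldsymbol\Pi\mathbf X\|$ controls both consensus and the distance to each constraint set.

## II. Problem Setup and Proposed Method

### A. Problem setup

**Assumption 1.** Each $f^v$ is convex and $L$-smooth, with $L>0$. Each $S^v$ is closed and convex.

**Assumption 2.** An optimal pair exists.

**Assumption 3.** The graph is static and strongly connected. The matrix $\mathbf I-\mathbf W$ is row-stochastic and $\mathbf I-\mathbf Q$ is column-stochastic. Their off-diagonal entries are positive exactly on the edges, and their diagonal entries are at least $1/2$.

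The first two assumptions are those of [1]. The third holds for the scaled Laplacians used there. The further condition $\ker\mathbf Q=\ker\mathbf W^T$ of [1] is not assumed unless stated.

Let $\mathbf u,\boldsymbol\pi$ be the positive probability vectors with $\mathbf u^T\mathbf W=\mathbf 0$ and $\mathbf Q\boldsymbol\pi=\mathbf 0$. Zero is a simple eigenvalue of $\mathbf W$ and of $\mathbf Q$, and their other eigenvalues have positive real part. We call the matrices *balanced* if $\mathbf u=\boldsymbol\pi=\mathbf 1/M$.

### B. The DAGP algorithm

DAGP starts from any $\mathbf X_0$ and from $\mathbf G_0=\mathbf H_0=\mathbf 0$. After eliminating its intermediate variable, it reads

$$\begin{aligned}
\mathbf X_{k+1}&=\mathrm P_S\big((\mathbf I-\mathbf W)\mathbf X_k-\mu(\nabla F(\mathbf X_k)-\mathbf G_k)\big),\\
\mathbf G_{k+1}&=\mathbf G_k+\tfrac\rho\mu\big((\mathbf I-\mathbf W)\mathbf X_k-\mathbf X_{k+1}\big)+\alpha(\mathbf H_k-\mathbf G_k),\\
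\mathbf H_{k+1}&=\mathbf H_k-\mathbf Q(\mathbf H_k-\mathbf G_k),
\end{aligned}\tag{4}$$

with $\alpha,\rho,\mu>0$. Its behavior will be governed by the matrix

$$\mathbf T:=\mathbf N\mathbf Q\mathbf W,\qquad\text{where}\quad\mathbf N:=(\alpha\mathbf I+\mathbf Q)^{-1}.\tag{5}$$

We have $\mathbf T\mathbf 1=\mathbf 0$ and $\mathbf 1^T\mathbf T=\mathbf 0$. If $\mathbf T\mathbf y=\mathbf 0$, then $\mathbf W\mathbf y=t\boldsymbol\pi$ for some $t$, and multiplication by $\mathbf u^T$ gives $t=0$. Hence $\mathbf T$ is invertible on $\mathbf 1^\perp$.

### C. Proposed Algorithm

The analysis below shows that the multipliers of DAGP accumulate $-\mathbf T\mathbf X_k$, which is unstable when $\mathbf T$ is not symmetric. A-DAGP makes them accumulate $-\boldsymbol\Pi\mathbf X_k$, up to a controlled error. It has two parts.

*1) Distributed null projection.*

**Definition 2 (Gain).** Consider a causal protocol that maps inputs $\mathbf P_0=\mathbf 0,\mathbf P_1,\dots$ to zero-sum outputs $\mathbf H_0,\mathbf H_1,\dots$. It has *gain* $\tau\ge1$ if, for every input and every $K$,

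$$\sum_{k<K}\|\mathbf H_k+\boldsymbol\Pi\mathbf P_k\|^2\le\tau^2\sum_{k<K}\|\boldsymbol\Pi(\mathbf P_{k+1}-\mathbf P_k)\|^2.\tag{6}$$

Our default protocol changes one term in the last two lines of (4). Starting from $\mathbf G_0=\mathbf H_0=\mathbf 0$, it runs

$$\begin{aligned}
\mathbf G_{k+1}&=\mathbf G_k-\mathbf W(\mathbf P_k+\mathbf G_k)+\alpha(\mathbf H_k-\mathbf G_k),\\
\mathbf H_{k+1}&=\mathbf H_k-\mathbf Q(\mathbf H_k-\mathbf G_k).
\end{aligned}\tag{7}$$

Node $v$ broadcasts the pair $(\mathbf p_k^v+\mathbf g_k^v,\ \mathbf h_k^v-\mathbf g_k^v)$. Define the finite constants

$$\kappa_W=\sum_{k\ge0}\|(\mathbf I-\mathbf W)^k-\mathbf 1\mathbf u^T\|,\qquad\kappa_Q=\sum_{k\ge0}\|(\mathbf I-\mathbf Q)^k-\boldsymbol\pi\mathbf 1^T\|,$$

$$\chi=\frac{\|\mathbf u\|\|\boldsymbol\pi\|}{\mathbf u^T\boldsymbol\pi},\qquad\kappa=(1+\chi)\kappa_Q(1+\|\mathbf W\|\kappa_W)+2\sqrt M\|\boldsymbol\pi\|\kappa_W.$$

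**Lemma 1.** Let Assumption 3 hold.

(a) If $0<\alpha\le\min\{1/(2\kappa),\,1/(M\mathbf u^T\boldsymbol\pi)\}$, then (7) has gain $5\chi/\alpha$.

(b) If routing along spanning trees is allowed, there is a protocol whose gain is four times the diameter of the graph.

The proof is in Appendix A.

*2) Accelerated gradient projection.* The local steps are grouped into phases, each of which uses one gradient. Choose $\mu>0$ and weights $\gamma_i>0$, and set

$$\Gamma_0=0,\qquad\Gamma_i=\gamma_1+\dots+\gamma_i,\qquad n_i=\lceil4\tau\gamma_i\rceil.$$

**Algorithm 1 (A-DAGP).** Set $\mathbf A_0=\mathbf Y_0=\mathbf C_0=\mathbf X_0$, $\mathbf P_0=\mathbf 0$, and $k=0$. For $i=1,\dots,N$:

1. Compute $\mathbf D_i=\nabla F\big((\Gamma_{i-1}\mathbf Y_{i-1}+\gamma_i\mathbf A_{i-1})/\Gamma_i\big)$.
2. Perform $n_i$ rounds. In each, set $\theta_k=\gamma_i/n_i$ and compute
$$\begin{aligned}
\mathbf X_{k+1}&=\mathrm P_S\Big(\frac{\mathbf A_{i-1}+\gamma_i(\mathbf C_k+\mathbf H_k-\mu\mathbf D_i)}{1+\gamma_i}\Big),\\
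\mathbf C_{k+1}&=\mathbf C_k+\theta_k(\mathbf X_{k+1}-\mathbf C_k),\\
\mathbf P_{k+1}&=\mathbf P_k+\theta_k(2\mathbf X_{k+1}-\mathbf C_k).
\end{aligned}\tag{8}$$
Then obtain $\mathbf H_{k+1}$ by one step of the protocol and increase $k$.
3. Let $\mathbf A_i$ be the mean of these $n_i$ new iterates, and set $\mathbf Y_i=(\Gamma_{i-1}\mathbf Y_{i-1}+\gamma_i\mathbf A_i)/\Gamma_i$.

The output is $\mathbf Y_N$. Only the protocol communicates. The slow variable $\mathbf C_k$ supplies the damping that absorbs its error.

## III. Convergence Analysis

### A. Aggregate lower-bounding

Fix a zero-sum matrix $\boldsymbol\Lambda$. For DAGP, put

$$\tilde{\mathbf X}_k=\mathbf X_k-\mathbf X^*,\qquad\mathbf U_k=\mu(\mathbf G_k-\boldsymbol\Lambda),\qquad\boldsymbol\Delta_k=\mu(\mathbf H_k-\mathbf G_k).$$

Then $\mathbf U_0=-\mu\boldsymbol\Lambda$, $\boldsymbol\Delta_0=\mathbf 0$, and

$$\begin{aligned}
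\mathbf E_k&:=(\mathbf I-\mathbf W)\tilde{\mathbf X}_k-\tilde{\mathbf X}_{k+1},\\
\mathbf U_{k+1}&=\mathbf U_k+\rho\mathbf E_k+\alpha\boldsymbol\Delta_k,\\
\boldsymbol\Delta_{k+1}&=((1-\alpha)\mathbf I-\mathbf Q)\boldsymbol\Delta_k-\rho\mathbf E_k.
\end{aligned}\tag{9}$$

Define

$$\psi_k=\langle\tilde{\mathbf X}_{k+1},\mathbf E_k+\mathbf U_k\rangle+\tfrac{L\mu}2\|\tilde{\mathbf X}_{k+1}-\tilde{\mathbf X}_k\|^2.$$

**Definition 3 (Aggregate bound).** The aggregate bound holds at horizon $K$ with constant $C\ge0$ if, for every sequence $(\tilde{\mathbf X}_k)$ and every zero-sum $\boldsymbol\Lambda$, the solution of (9) satisfies

$$-\sum_{k<K}\psi_k\ge-C\big(\|\tilde{\mathbf X}_0\|^2+\|\tilde{\mathbf X}_1\|^2+\|\boldsymbol\Lambda\|^2\big).\tag{10}$$

The proof of [1, Theorem 2] uses properness only to obtain the conclusion of [1, Lemma 2]. That conclusion implies (10) with the same $C$, since it allows more initial states and has an additional nonpositive term on the left.

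**Remark 1 (Properness).** We work with (10) because properness, read literally, never holds for DAGP. It requires all nonzero roots of the determinant of

$$\mathsf F(z)=\begin{bmatrix}z\mathsf S&\mathbf I-z\mathsf R^T\\ z\mathbf I-\mathsf R&-\mathsf P\mathsf P^T/\beta\end{bmatrix}$$

to be simple. Here $\mathsf R,\mathsf P$ are the state and input matrices of [1], and $\mathsf S$ is its cost matrix. Conservation of $\sum_v\mathbf h^v$ means that $\boldsymbol\ell=(\mathbf 0,\mathbf 0,\mathbf 1,\mathbf 1)$ satisfies $\boldsymbol\ell^T\mathsf R=\boldsymbol\ell^T$ and $\boldsymbol\ell^T\mathsf P=\mathbf 0$. So $\mathbf n=(\mathbf 0,\boldsymbol\ell)$ is a left and right null vector of $\mathsf F(1)$, and $\mathbf n^T\mathsf F'(1)\mathbf n=0$. The adjugate of $\mathsf F(1)$ is a multiple of $\mathbf n\mathbf n^T$. By Jacobi's formula, $z=1$ is a multiple root. None of our proofs relies on a result of [1].

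### B. Convergence rate of DAGP

Let $\bar{\mathbf X}_K=\frac1K\sum_{k=1}^K\mathbf X_k$, which is locally feasible. As in [1], put

$$C_0=\|\mathbf X_0-\mathbf X^*\|^2+\|\mathbf X_1-\mathbf X^*\|^2+\|\mathbf G^*\|^2.$$

For balanced matrices, let $\nu=1-\|\mathbf I-\mathbf W-\mathbf J\|^2$. Then $\nu\in(0,1]$, because $(\mathbf I-\mathbf W)^T(\mathbf I-\mathbf W)$ is stochastic, irreducible and positive semidefinite.

**Theorem 1.** Let Assumptions 1–3 hold.

(a) If the aggregate bound holds at horizon $K$ with constant $C$, then DAGP satisfies:

- **Consensus and feasibility gap:**
$$\|\boldsymbol\Pi\bar{\mathbf X}_K\|^2\le\frac{16C^2C_0}{\mu^2K^2}.$$
- **Optimality gap:**
$$|F(\bar{\mathbf X}_K)-F^*|\le\frac{4CC_0}{\mu K}.$$

(b) Suppose that the gossip matrices are balanced, $\mathbf T$ is symmetric positive semidefinite, and

$$\alpha\le\frac12,\qquad\rho\le\frac{\alpha\nu}{16},\qquad\mu\le\frac1{4L}.\tag{11}$$

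Then the aggregate bound holds for every $K\ge1$, with $C=1+(\mu^2+\rho^2)\|\mathbf T^\dagger\|/(2\rho)$. Moreover, $(\mathbf X_k,\mathbf G_k)$ converges to an optimal pair, and $\hat{\mathbf X}_K=\frac1K\sum_{k=K+1}^{2K}\mathbf X_k$ satisfies

$$|F(\hat{\mathbf X}_K)-F^*|+\|\boldsymbol\Pi\hat{\mathbf X}_K\|=o(1/K).$$

The condition on $\mathbf T$ is necessary, whether or not the matrices are balanced.

**Theorem 2.** Let Assumption 3 hold, let $\alpha,\rho>0$, and suppose that $\mathbf T$ is not symmetric positive semidefinite. Then there are two-dimensional subspaces $S^v\subset\mathbb R^4$ such that, with $f^v\equiv0$, DAGP satisfies

$$\limsup_{K\to\infty}\|\boldsymbol\Pi\bar{\mathbf X}_K\|^{1/K}>1$$

for every $\mu>0$ and almost every $\mathbf X_0$. This instance satisfies Assumptions 1 and 2.

**Corollary 1.** Let $\mathbf W$ and $\mathbf Q$ be positive multiples of the in-degree and out-degree Laplacians of one weighted graph. Suppose that Assumption 3 holds and $\ker\mathbf Q=\ker\mathbf W^T$.

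- If the edge weights are symmetric, Theorem 1(b) applies to all parameters satisfying (11).
- Otherwise, and in particular if some link is one-way, Theorem 2 applies to all $\alpha,\rho,\mu>0$.

*Proof.* The matrix $\mathbf L_{\rm out}+\mathbf L_{\rm in}^T$ is the Laplacian of the connected symmetrized graph, and it annihilates $\boldsymbol\pi=\mathbf u$. Hence $\boldsymbol\pi=\mathbf 1/M$, the two Laplacians coincide, and $\mathbf Q=t\mathbf W$ for some $t>0$.

If $\mathbf W$ is symmetric, then $\mathbf T=t(\alpha\mathbf I+t\mathbf W)^{-1}\mathbf W^2$ is symmetric positive semidefinite.

Conversely, $\mathbf T=\mathbf T^T$ means $\mathbf Q\mathbf W(\alpha\mathbf I+\mathbf Q^T)=(\alpha\mathbf I+\mathbf Q)\mathbf W^T\mathbf Q^T$. With $\boldsymbol\Sigma=\mathbf W-\mathbf W^T$, this becomes

$$\alpha(\mathbf W\boldsymbol\Sigma+\boldsymbol\Sigma\mathbf W^T)+t\mathbf W\boldsymbol\Sigma\mathbf W^T=\mathbf 0.$$

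View the left side as a linear map of $\boldsymbol\Sigma$, acting on operators on $\mathbf 1^\perp$. Its eigenvalues are $\lambda_i\lambda_j(t+\alpha/\lambda_i+\alpha/\lambda_j)$, where $\lambda_i$ are the nonzero eigenvalues of $\mathbf W$. None vanishes, because $\operatorname{Re}\lambda_i>0$. Thus $\boldsymbol\Sigma=\mathbf 0$. ∎

**Remark 2.** Already on the directed 3-cycle, no choice of parameters yields the conclusion of [1, Theorem 2] for all instances. This is compatible with the experiments in [1], since the divergent instance depends on $(\alpha,\rho)$ and has nearly parallel constraints.

### C. Proof of Theorem 1

*1) From the aggregate bound to the rates.* Convexity and smoothness give

$$F(\mathbf X_{k+1})-F^*\le\langle\nabla F(\mathbf X_k),\tilde{\mathbf X}_{k+1}\rangle+\tfrac L2\|\mathbf X_{k+1}-\mathbf X_k\|^2.$$

The projection in (4) gives $\langle\mathbf E_k+\mu\mathbf G_k-\mu\nabla F(\mathbf X_k),\tilde{\mathbf X}_{k+1}\rangle\ge0$. Therefore, for every zero-sum $\boldsymbol\Lambda$,

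$$\mu\big(F(\mathbf X_{k+1})-F^*-\langle\boldsymbol\Lambda,\mathbf X_{k+1}\rangle\big)\le\psi_k.\tag{12}$$

Summing, and using (10) and Jensen's inequality, we get

$$F(\bar{\mathbf X}_K)-F^*-\langle\boldsymbol\Lambda,\bar{\mathbf X}_K\rangle\le\frac C{\mu K}\big(C_0-\|\mathbf G^*\|^2+\|\boldsymbol\Lambda\|^2\big).$$

The analysis of [1] uses only $\boldsymbol\Lambda=\mathbf G^*$, but the iterates do not depend on $\boldsymbol\Lambda$. The choice $\boldsymbol\Lambda=\mathbf 0$ gives $F(\bar{\mathbf X}_K)-F^*\le CC_0/(\mu K)$.

If $\boldsymbol\Pi\bar{\mathbf X}_K\ne\mathbf 0$, take $\boldsymbol\Lambda=\mathbf G^*-t\,\boldsymbol\Pi\bar{\mathbf X}_K/\|\boldsymbol\Pi\bar{\mathbf X}_K\|$ with $t>0$. By (2) and $\|\mathbf G^*\|\le\sqrt{C_0}$,

$$t\|\boldsymbol\Pi\bar{\mathbf X}_K\|\le\frac C{\mu K}\big(\sqrt{C_0}+t\big)^2.$$

Dividing by $t$ and letting $t\to\sqrt{C_0}$ gives $\|\boldsymbol\Pi\bar{\mathbf X}_K\|\le4C\sqrt{C_0}/(\mu K)$. By (2) again, $F(\bar{\mathbf X}_K)-F^*\ge-4CC_0/(\mu K)$. This proves (a).

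*2) Bounding the aggregate term.* Assume the hypotheses of (b), and consider any solution of (9). The matrices $\mathbf I-2\mathbf W$ and $\mathbf I-2\mathbf Q$ are doubly stochastic, so they have norm at most one. Consequently,

$$\|\mathbf W\|\le1,\qquad\|(1-\alpha)\mathbf I-\mathbf Q\|\le1-\alpha,\qquad\mathbf Q+\mathbf Q^T\succeq0.$$

The last relation gives $\|(\alpha\mathbf I+\mathbf Q)\mathbf y\|^2\ge\alpha^2\|\mathbf y\|^2+\|\mathbf Q\mathbf y\|^2$. Hence $\alpha\mathbf N$, $\mathbf N\mathbf Q$ and $\mathbf T$ have norm at most one.

**The primal term.** Put $d_k=\|\mathbf E_k\|^2+\|\tilde{\mathbf X}_k\|^2-\|(\mathbf I-\mathbf W)\tilde{\mathbf X}_k\|^2$. Expanding the squares shows that

$$d_k=\sum_{v,u}(\mathbf I-\mathbf W)_{vu}\|\tilde{\mathbf x}^v_{k+1}-\tilde{\mathbf x}^u_k\|^2\ge\tfrac12\|\tilde{\mathbf X}_{k+1}-\tilde{\mathbf X}_k\|^2$$

and $2\langle\tilde{\mathbf X}_{k+1},\mathbf E_k\rangle=\|\tilde{\mathbf X}_k\|^2-\|\tilde{\mathbf X}_{k+1}\|^2-d_k$. Since $L\mu\le1/4$,

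$$\psi_k\le\tfrac12\|\tilde{\mathbf X}_k\|^2-\tfrac12\|\tilde{\mathbf X}_{k+1}\|^2-\tfrac14d_k+\langle\tilde{\mathbf X}_{k+1},\mathbf U_k\rangle.\tag{13}$$

We also have $d_k\ge\|\mathbf E_k\|^2+\nu\|\boldsymbol\Pi\tilde{\mathbf X}_k\|^2$ and $\|\boldsymbol\Pi\tilde{\mathbf X}_{k+1}\|\le\sqrt{1-\nu}\,\|\boldsymbol\Pi\tilde{\mathbf X}_k\|+\|\mathbf E_k\|$. By Cauchy–Schwarz,

$$\|\mathbf E_k\|^2\le d_k,\qquad\|\boldsymbol\Pi\tilde{\mathbf X}_k\|^2\le d_k/\nu,\qquad\|\boldsymbol\Pi\tilde{\mathbf X}_{k+1}\|^2\le d_k/\nu.\tag{14}$$

**The multiplier term.** Introduce

$$\mathbf B_k=\mathbf U_k+\alpha\mathbf N\boldsymbol\Delta_k+\rho\mathbf N\mathbf Q(\mathbf I-\mathbf W)\tilde{\mathbf X}_k,\qquad\mathbf Z_k=\mathbf J(\rho\tilde{\mathbf X}_k-\boldsymbol\Delta_k).$$

Using (9) and $\mathbf I-\alpha\mathbf N=\mathbf N\mathbf Q$, we find

$$\mathbf B_{k+1}=\mathbf B_k-\rho\mathbf T\tilde{\mathbf X}_{k+1},\qquad\mathbf Z_{k+1}=\mathbf Z_k+\alpha\mathbf J\boldsymbol\Delta_k.\tag{15}$$

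Every $\mathbf B_k$ is zero-sum, because $\mathbf B_0$ is. Since $\alpha\mathbf J\mathbf N=\mathbf J$ and $\mathbf Q\mathbf 1=\mathbf 0$,

$$\begin{aligned}\langle\tilde{\mathbf X}_{k+1},\mathbf U_k\rangle={}&\langle\tilde{\mathbf X}_{k+1},\mathbf B_k\rangle-\langle\tilde{\mathbf X}_{k+1},\mathbf J\boldsymbol\Delta_k\rangle\\&-\big\langle\boldsymbol\Pi\tilde{\mathbf X}_{k+1},\ \alpha\mathbf N\boldsymbol\Delta_k+\rho\mathbf N\mathbf Q(\mathbf I-\mathbf W)\boldsymbol\Pi\tilde{\mathbf X}_k\big\rangle.\end{aligned}$$

Write $\|\mathbf B\|_\dagger^2=\langle\mathbf B,\mathbf T^\dagger\mathbf B\rangle$. By the symmetry of $\mathbf T$, (14) and (15), the first term is at most

$$\frac{\|\mathbf B_k\|_\dagger^2-\|\mathbf B_{k+1}\|_\dagger^2}{2\rho}+\frac{\rho d_k}{2\nu}.$$

Because $\rho\mathbf J\tilde{\mathbf X}_{k+1}=\mathbf Z_k+\mathbf J\boldsymbol\Delta_k-\rho\mathbf J\mathbf E_k$, the second term, with its sign, equals

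$$\frac{\|\mathbf Z_k\|^2-\|\mathbf Z_{k+1}\|^2}{2\alpha\rho}-\frac{2-\alpha}{2\rho}\|\mathbf J\boldsymbol\Delta_k\|^2+\langle\mathbf E_k,\mathbf J\boldsymbol\Delta_k\rangle\le\frac{\|\mathbf Z_k\|^2-\|\mathbf Z_{k+1}\|^2}{2\alpha\rho}+\frac{\rho d_k}2.$$

The third term has absolute value at most

$$\|\boldsymbol\Delta_k\|\sqrt{d_k/\nu}+\frac{\rho d_k}\nu\le\frac{4\|\boldsymbol\Delta_k\|^2}\nu+\frac{d_k}{16}+\frac{\rho d_k}\nu.$$

Finally, (9) and convexity of the square give $\|\boldsymbol\Delta_{k+1}\|^2\le(1-\alpha)\|\boldsymbol\Delta_k\|^2+\rho^2d_k/\alpha$.

**Combining the estimates.** Define

$$V_k=\frac{\|\tilde{\mathbf X}_k\|^2}2+\frac{\|\mathbf B_k\|_\dagger^2}{2\rho}+\frac{\|\mathbf Z_k\|^2}{2\alpha\rho}+\frac{4\|\boldsymbol\Delta_k\|^2}{\alpha\nu}\ge0.$$

Inserting the estimates into (13) and using (11) yields

$$\psi_k+V_{k+1}-V_k\le-\Big(\frac14-\frac1{16}-\frac{2\rho}\nu-\frac{4\rho^2}{\alpha^2\nu}\Big)d_k\le-\frac{d_k}{10}.\tag{16}$$

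Thus $\sum_{k<K}\psi_k\le V_0$. We have $\|\mathbf B_0\|\le\mu\|\boldsymbol\Lambda\|+\rho\|\tilde{\mathbf X}_0\|$ and $\|\mathbf Z_0\|\le\rho\|\tilde{\mathbf X}_0\|$. Hence $V_0\le C(\|\tilde{\mathbf X}_0\|^2+\|\boldsymbol\Lambda\|^2)$ with the stated $C$, which proves (10).

*3) Convergence of the iterates.* For any optimal pair, (12) and (16) with $\boldsymbol\Lambda=\mathbf G^*$ give

$$\mu\mathcal L(\mathbf X_{k+1})+d_k/10+V_{k+1}\le V_k.\tag{17}$$

So the state is bounded and $d_k\to0$. It follows that $\mathbf E_k$, $\boldsymbol\Pi\mathbf X_k$, $\mathbf X_{k+1}-\mathbf X_k$ and $\boldsymbol\Delta_k$ tend to zero. Since $\mathbf H_k$ is zero-sum, any cluster point of $(\mathbf X_k,\mathbf G_k)$ has the form $(\mathbf 1\mathbf x^T,\mathbf G)$ with $\mathbf G$ zero-sum. Passing to the limit in (4) gives $\mathbf x=\mathrm P_{S^v}(\mathbf x-\mu(\nabla f^v(\mathbf x)-\mathbf g^v))$ for every $v$. The cluster point is therefore an optimal pair.

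Define $V_k$ and $\mathcal L$ with this pair. Then $V_k$ is nonincreasing and has a subsequence tending to zero. Thus $V_k\to0$, and the iterates converge. By (17) and (15),

$$0\le\mathcal L(\hat{\mathbf X}_K)\le\frac{V_K}{\mu K},\qquad\rho K\,\mathbf T\hat{\mathbf X}_K=\mathbf B_K-\mathbf B_{2K}\to\mathbf 0.$$

As $\mathbf T$ is invertible on $\mathbf 1^\perp$, both errors are $o(1/K)$. ∎

### D. Proof of Theorem 2

Nearly parallel constraints make DAGP behave like a weakly damped oscillator whose stiffness is determined by $\mathbf T$. Nonsymmetric stiffness then produces the instability known in mechanics as flutter.

*1) The instance.* Let $H$ denote the conjugate transpose. Since $\mathbf T$ is not symmetric positive semidefinite, there is $\mathbf b\in\mathbb C^M$ with

$$\lambda:=\mathbf b^H\mathbf T\mathbf b\notin[0,\infty).$$

Identify $\mathbb R^4$ with $\mathbb C^2$. For small $\varepsilon>0$, let

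$$S^v=\{(\xi,\varepsilon b_v\xi):\xi\in\mathbb C\}.$$

The vector $\mathbf b$ is not constant, so $\bigcap_vS^v=\{\mathbf 0\}$. The pair $(\mathbf 0,\mathbf 0)$ is optimal. The projections are complex linear. Hence DAGP is a complex linear recursion in $(\mathbf X_k,\mu\mathbf G_k,\mu\mathbf H_k)$ that does not involve $\mu$.

Start from $\mathbf X_0=[\mathbf 1,\mathbf 0]$. For $k\ge1$, write $\mathbf X_k=[\boldsymbol\xi_k,\varepsilon\mathbf D\boldsymbol\xi_k]$, where $\mathbf D=\operatorname{diag}(\mathbf b)$.

*2) The transfer function.* Let hats denote $z$-transforms, with $\hat{\boldsymbol\xi}=\sum_{k\ge1}\boldsymbol\xi_kz^{-k}$, and put $s=z-1$. All these transforms are rational. From (9) with $\boldsymbol\Lambda=\mathbf 0$,

$$\hat{\mathbf E}=[\mathbf 1,\mathbf 0]-(s\mathbf I+\mathbf W)[\hat{\boldsymbol\xi},\varepsilon\mathbf D\hat{\boldsymbol\xi}],\qquad s(\hat{\mathbf E}+\hat{\mathbf U})=\boldsymbol\Phi(s)\hat{\mathbf E},$$

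where

$$\boldsymbol\Phi(s)=s\mathbf I+\rho\big((s+\alpha)\mathbf I+\mathbf Q\big)^{-1}(s\mathbf I+\mathbf Q).$$

Put $\boldsymbol\Psi(s)=\boldsymbol\Phi(s)(s\mathbf I+\mathbf W)$. It is holomorphic near zero, and $\boldsymbol\Psi(0)=\rho\mathbf T$. Row $v$ of $\mathbf E_k+\mathbf U_k$ is a projection residual, so it is orthogonal to $S^v$. This gives

$$\boldsymbol\Omega\hat{\boldsymbol\xi}=\frac1s\boldsymbol\Psi(s)\mathbf 1,\qquad\boldsymbol\Omega:=\boldsymbol\Psi(s)+\varepsilon^2\mathbf D^H\boldsymbol\Psi(s)\mathbf D.\tag{18}$$

*3) An unstable root.* Let the columns of $\mathbf V$ be a real orthonormal basis of $\mathbf 1^\perp$. Near $(s,\varepsilon)=(0,0)$, the matrix $\mathbf V^T\boldsymbol\Omega\mathbf V$ is invertible. Define

$$\boldsymbol\ell^T=\mathbf 1^T-\mathbf 1^T\boldsymbol\Omega\mathbf V(\mathbf V^T\boldsymbol\Omega\mathbf V)^{-1}\mathbf V^T,\qquad\varphi(s,\varepsilon)=\boldsymbol\ell^T\boldsymbol\Omega\mathbf 1.$$

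Then $\boldsymbol\ell^T\boldsymbol\Omega=\varphi\mathbf 1^T/M$, and $\varphi$ is holomorphic in $(s,\varepsilon^2)$. At the origin, both $\mathbf 1^T\boldsymbol\Omega$ and $\boldsymbol\Omega\mathbf 1$ vanish. Hence $\boldsymbol\ell=\mathbf 1$ there, and the coefficient of $\varepsilon^2$ in $\varphi$ is $\rho\lambda$.

To find the dependence on $s$, factor

$$\boldsymbol\Phi(s)=\big((s+\alpha)\mathbf I+\mathbf Q\big)^{-1}\big(s(s+\alpha+\rho)\mathbf I+(s+\rho)\mathbf Q\big).$$

Zero is a simple eigenvalue of $\mathbf W$ and of $\mathbf Q$. Thus, as $s\to0$,

$$s(s\mathbf I+\mathbf W)^{-1}\to\mathbf 1\mathbf u^T,\qquad s\boldsymbol\Phi(s)^{-1}\to\frac\alpha{\alpha+\rho}\boldsymbol\pi\mathbf 1^T.$$

Since $\boldsymbol\ell^T\mathbf 1=M$, we have $\varphi(s,0)=M^2/(\mathbf 1^T\boldsymbol\Psi(s)^{-1}\mathbf 1)$. Altogether,

$$\varphi(s,\varepsilon)=m_0s^2+\rho\lambda\varepsilon^2+\mathcal O(|s|^3+|s|\varepsilon^2+\varepsilon^4),\qquad m_0=\frac{\alpha+\rho}{\alpha\,\mathbf u^T\boldsymbol\pi}>0.$$

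So $\varepsilon^{-2}\varphi(\varepsilon t,\varepsilon)\to m_0t^2+\rho\lambda$ locally uniformly in $t$. The limit has a root with positive real part, because $\lambda\notin[0,\infty)$. By Hurwitz's theorem, for small $\varepsilon$ the function $\varphi(\cdot,\varepsilon)$ has a root $s_\varepsilon=\mathcal O(\varepsilon)$ with $\operatorname{Re}s_\varepsilon>0$. Put $r=|1+s_\varepsilon|>1$.

*4) The root is excited.* At $s_\varepsilon$ we have $\boldsymbol\ell^T\boldsymbol\Omega=\mathbf 0$. Therefore, for small $\varepsilon$,

$$\boldsymbol\ell^T\boldsymbol\Psi(s_\varepsilon)\mathbf 1=-\varepsilon^2\boldsymbol\ell^T\mathbf D^H\boldsymbol\Psi(s_\varepsilon)\mathbf b=-\varepsilon^2(\rho\lambda+\mathcal O(\varepsilon))\ne0.$$

If $\hat{\boldsymbol\xi}$ were finite at $z=1+s_\varepsilon$, multiplying (18) by $\boldsymbol\ell^T$ would give a contradiction. So it has a pole there, and $\limsup\|\mathbf X_k\|^{1/k}\ge r$.

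The initial points with $\limsup\|\mathbf X_k\|^{1/k}<r$ thus form a proper linear subspace, which has measure zero. For every other initial point, the identity $\mathbf X_K=K\bar{\mathbf X}_K-(K-1)\bar{\mathbf X}_{K-1}$ gives $\limsup\|\bar{\mathbf X}_K\|^{1/K}\ge r$. Finally, $\mathbf X\mapsto\|\boldsymbol\Pi\mathbf X\|$ is a norm on $\prod_vS^v$, because $\bigcap_vS^v=\{\mathbf 0\}$. ∎

### E. Convergence rate of A-DAGP

Let $R,G>0$ satisfy $\|\mathbf X_0-\mathbf X^*\|\le R$ and $\|\mathbf G^*\|\le G$.

**Theorem 3.** Let Assumptions 1–3 hold. Run Algorithm 1 with a protocol of gain $\tau$, any $\mu>0$, and weights satisfying $\mu L\gamma_i^2\le\Gamma_i$. For every $N\ge1$, the output is locally feasible and uses $K\le N+4\tau\Gamma_N$ rounds. It satisfies:

- **Consensus and feasibility gap:**
$$\|\boldsymbol\Pi\mathbf Y_N\|\le\frac{3R+2\mu G}{\Gamma_N}.$$
- **Optimality gap:**
$$-\frac{G(3R+2\mu G)}{\Gamma_N}\le F(\mathbf Y_N)-F^*\le\frac{3R^2}{2\mu\Gamma_N}.$$

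In particular, the choices $\gamma_i=i/(2\mu L)$ and $\mu=R/G$ give

$$\max\big\{|F(\mathbf Y_N)-F^*|,\ G\|\boldsymbol\Pi\mathbf Y_N\|\big\}\le\epsilon_N:=\frac{20LR^2}{N(N+1)},\qquad K\le N+\frac{20\tau GR}{\epsilon_N}.\tag{19}$$

**Remark 3 (Rate dependencies).** One of the two terms bounding $K$ in (19) is at least $K/2$. Therefore

$$\epsilon_N\le\max\Big\{\frac{80LR^2}{K^2},\ \frac{40\tau GR}K\Big\}.$$

Knowledge of $R/G$ affects only the constants, since every $\mu>0$ is allowed. The constant weights $\gamma_i=\min\{1/(4\tau),1/(\mu L)\}$ are also admissible. They give a fixed-step method with rate $\mathcal O(1/K)$ that, like DAGP, uses one gradient and one projection per round.

*Proof of Theorem 3.*

*1) Deriving the aggregate term.* Put

$$\phi_k=\theta_k\langle\mathbf C_k-\mathbf X_{k+1}+\mathbf H_k,\ \mathbf X_{k+1}-\mathbf X^*\rangle.$$

For a round $k$ in phase $i$, the projection in (8) gives

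$$\mu\theta_k\langle\mathbf D_i,\mathbf X_{k+1}-\mathbf X^*\rangle+\frac1{n_i}\langle\mathbf X_{k+1}-\mathbf A_{i-1},\mathbf X_{k+1}-\mathbf X^*\rangle\le\phi_k.$$

The left side is convex in $\mathbf X_{k+1}$. Summing over the phase and applying Jensen's inequality yields

$$\mu\gamma_i\langle\mathbf D_i,\mathbf A_i-\mathbf X^*\rangle+\tfrac12\big(\|\mathbf A_i-\mathbf A_{i-1}\|^2+\|\mathbf A_i-\mathbf X^*\|^2-\|\mathbf A_{i-1}-\mathbf X^*\|^2\big)\le\sum_{k\in\text{phase }i}\phi_k.$$

The point $\mathbf Y_i$ differs from the point where $\mathbf D_i$ is evaluated by $\gamma_i(\mathbf A_i-\mathbf A_{i-1})/\Gamma_i$. Apply smoothness between these two points, and convexity at $\mathbf Y_{i-1}$ and $\mathbf X^*$:

$$\Gamma_i(F(\mathbf Y_i)-F^*)\le\Gamma_{i-1}(F(\mathbf Y_{i-1})-F^*)+\gamma_i\langle\mathbf D_i,\mathbf A_i-\mathbf X^*\rangle+\frac{L\gamma_i^2}{2\Gamma_i}\|\mathbf A_i-\mathbf A_{i-1}\|^2.$$

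Since $\mu L\gamma_i^2\le\Gamma_i$, the last two inequalities telescope to

$$\mu\Gamma_N(F(\mathbf Y_N)-F^*)\le\tfrac12R^2+\sum_{k<K}\phi_k.\tag{20}$$

*2) Bounding the aggregate term.* In this proof, let

$$\mathbf U_k=\mathbf X_{k+1}-\mathbf C_k,\quad\mathbf Z_k=\boldsymbol\Pi\mathbf X_{k+1},\quad\mathbf E_k=\mathbf H_k+\boldsymbol\Pi\mathbf P_k,\quad\mathbf B_k=\boldsymbol\Pi(\mathbf C_k-\mathbf P_k).$$

By (8), we have $\mathbf C_{k+1}=\mathbf C_k+\theta_k\mathbf U_k$ and

$$\mathbf B_{k+1}=\mathbf B_k-\theta_k\mathbf Z_k,\qquad\mathbf H_k=\mathbf B_k-\mathbf Z_k+\boldsymbol\Pi\mathbf U_k+\mathbf E_k.$$

Put $V_k=\frac12\|\mathbf C_k-\mathbf X^*\|^2+\frac12\|\mathbf B_k\|^2$. As $\mathbf H_k$ is zero-sum, expanding the squares gives

$$\phi_k=V_k-V_{k+1}-\theta_k\Big(1-\frac{\theta_k}2\Big)\big(\|\mathbf U_k\|^2+\|\mathbf Z_k\|^2\big)+\theta_k\langle\mathbf U_k+\mathbf E_k,\mathbf Z_k\rangle.$$

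Let $\mathcal D=\sum_{k<K}\theta_k(\|\mathbf U_k\|^2+\|\mathbf Z_k\|^2)$. Since $\theta_k\le1/(4\tau)\le1/4$ and $2\langle\mathbf U_k,\mathbf Z_k\rangle\le\|\mathbf U_k\|^2+\|\mathbf Z_k\|^2$,

$$\sum_{k<K}\phi_k\le V_0-V_K-\tfrac38\mathcal D+\sum_{k<K}\theta_k\langle\mathbf E_k,\mathbf Z_k\rangle.$$

Now $\boldsymbol\Pi(\mathbf P_{k+1}-\mathbf P_k)=\theta_k(\boldsymbol\Pi\mathbf U_k+\mathbf Z_k)$, so (6) gives $\sum_{k<K}\|\mathbf E_k\|^2\le\tau\mathcal D/2$. Also, $\sum_{k<K}\theta_k^2\|\mathbf Z_k\|^2\le\mathcal D/(4\tau)$. By Cauchy–Schwarz, the last sum above is at most $\mathcal D/\sqrt8\le3\mathcal D/8$. Since $V_0\le R^2$, (20) becomes

$$\mu\Gamma_N(F(\mathbf Y_N)-F^*)+\tfrac12\|\mathbf B_K\|^2\le\tfrac32R^2.\tag{21}$$

*3) Providing the rates.* The upper bound on the gap follows from (21). We have $\Gamma_N\mathbf Y_N=\sum_{k<K}\theta_k\mathbf X_{k+1}$ and $\Gamma_N=\sum_{k<K}\theta_k$. Hence $\mathbf Y_N$ is locally feasible, and $\Gamma_N\boldsymbol\Pi\mathbf Y_N=\mathbf B_0-\mathbf B_K$.

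By (2), the first term of (21) is at least $-\mu G(R+\|\mathbf B_K\|)$. Therefore

$$(\|\mathbf B_K\|-\mu G)^2\le3R^2+2\mu GR+\mu^2G^2\le(2R+\mu G)^2.$$

This gives $\Gamma_N\|\boldsymbol\Pi\mathbf Y_N\|\le3R+2\mu G$, and (2) gives the lower bound on the gap.

Finally, $K=\sum_in_i\le N+4\tau\Gamma_N$. For $\gamma_i=i/(2\mu L)$, we have $\Gamma_i=i(i+1)/(4\mu L)\ge\mu L\gamma_i^2$, and (19) follows. ∎

### F. Optimality of the rates

A *span method* is a deterministic method in which each node starts with the zero vector. A node may form linear combinations of the vectors it holds and apply $\nabla f^v$ and $\mathrm P_{S^v}$ to them, any number of times. In each round it may send any of its vectors to its out-neighbors. Its choices may depend on the graph, on $L,R,G$, and on its observations. It outputs one of its vectors that lies in $S^v$. DAGP and A-DAGP started at zero are span methods.

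**Theorem 4.** Suppose that the graph contains two disjoint sets of $q$ nodes, at directed distance at least $d\ge1$ from each other in both directions. Let $R,G>0$ and $K\ge d$. For every span method, there is an instance with linear objectives, affine constraints, $\|\mathbf X^*\|=R$ and $\|\mathbf G^*\|=G$, whose output $\mathbf X$ after $K$ rounds satisfies both

$$|F(\mathbf X)-F^*|\ge\sqrt{\frac qM}\,\frac{dGR}{12K}\qquad\text{and}\qquad\|\boldsymbol\Pi\mathbf X\|\ge\sqrt{\frac qM}\,\frac{dR}{8K}.$$

The proof is in Appendix B. Taking $q=d=1$ shows that the order $1/K$ in Theorems 1 and 3 is optimal on every graph. The instance depends on $K$, so this does not conflict with the $o(1/K)$ rate on a fixed instance.

On the directed cycle with $M=4q$ nodes, we may take $d=q$. Small accuracy $\epsilon$ then requires $\Omega(MGR/\epsilon)$ rounds. With the protocol of Lemma 1(b), this matches the network term in (19) up to an absolute constant.

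The gradient count is also optimal. Nesterov [20, Theorem 2.1.7 and its proof] constructs an $L$-smooth convex quadratic on $\mathbb R^{2N+1}$ with two properties. Each gradient evaluation extends the support by at most one coordinate. Every point supported on the first $N$ coordinates has gap at least $3L\|\mathbf x^*\|^2/(32(N+1)^2)$. Give a scaled copy to every node, with no constraints. After $N$ synchronous gradient evaluations and any amount of communication, every span method has gap at least $3LR^2/(32(N+1)^2)$.

## IV. Conclusion

The aggregate inequality of [1] gives DAGP the optimal rate $\mathcal O(1/K)$. For Laplacian gossip matrices satisfying the kernel condition, DAGP can be tuned to converge on all instances exactly when the edge weights are symmetric. Changing the signal fed to its null projection removes this restriction. The resulting method has optimal orders in gradients and rounds on every strongly connected directed graph.

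Two questions remain. Our results do not decide the convergence of DAGP for unbalanced matrices for which $\mathbf T$ happens to be symmetric positive semidefinite. Also, the matching dependence on the network uses tree routing, and we do not claim that the gain of the gossip protocol (7) is the smallest possible.

## Appendix A: Proof of Lemma 1

(a) The output is zero-sum because $\mathbf 1^T\mathbf Q=\mathbf 0$. Put $\boldsymbol\Xi_k=\mathbf P_k+\mathbf G_k$, $\boldsymbol\Delta_k=\mathbf H_k-\mathbf G_k$, and $\mathbf V_k=\mathbf P_{k+1}-\mathbf P_k$. Then $\boldsymbol\Xi_0=\boldsymbol\Delta_0=\mathbf 0$ and

$$\boldsymbol\Xi_{k+1}=(\mathbf I-\mathbf W)\boldsymbol\Xi_k+\alpha\boldsymbol\Delta_k+\mathbf V_k,\qquad\boldsymbol\Delta_{k+1}=(\mathbf I-\mathbf Q)\boldsymbol\Delta_k-\alpha\boldsymbol\Delta_k+\mathbf W\boldsymbol\Xi_k.$$

Fix $K$. For a sequence, write $|\mathbf Z|=(\sum_{k<K}\|\mathbf Z_k\|^2)^{1/2}$, and put $y=\alpha|\boldsymbol\Delta|+|\boldsymbol\Pi\mathbf V|$. Define

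$$\boldsymbol\Xi'=(\mathbf I-\mathbf 1\mathbf u^T)\boldsymbol\Xi,\qquad\boldsymbol\Delta'=(\mathbf I-\boldsymbol\pi\mathbf 1^T)\boldsymbol\Delta.$$

Each matrix $(\mathbf I-\mathbf W)^k-\mathbf 1\mathbf u^T$ annihilates $\mathbf 1$, and $\mathbf W\boldsymbol\Xi=\mathbf W\boldsymbol\Xi'$. Unrolling the recursions and applying Young's convolution inequality gives

$$|\boldsymbol\Xi'|\le\kappa_Wy,\qquad|\boldsymbol\Delta'|\le\kappa_Q(1+\|\mathbf W\|\kappa_W)y.$$

To control the remaining component, let $\boldsymbol\omega_k=\mathbf u^T\boldsymbol\Xi_k-\mathbf 1^T\mathbf P_k/M$. The identity $\mathbf 1^T(\boldsymbol\Xi_k+\boldsymbol\Delta_k)=\mathbf 1^T\mathbf P_k$ gives

$$\boldsymbol\Delta_k=\boldsymbol\Delta_k'-\boldsymbol\pi(M\boldsymbol\omega_k+\mathbf 1^T\boldsymbol\Xi_k').\tag{22}$$

Consequently,

$$\boldsymbol\omega_{k+1}=(1-\alpha M\mathbf u^T\boldsymbol\pi)\boldsymbol\omega_k+\alpha\mathbf u^T\boldsymbol\Delta_k'-\alpha(\mathbf u^T\boldsymbol\pi)\mathbf 1^T\boldsymbol\Xi_k'+\mathbf u^T\boldsymbol\Pi\mathbf V_k.$$

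The first coefficient lies in $[0,1)$ and $\boldsymbol\omega_0=\mathbf 0$. Hence

$$M|\boldsymbol\omega|\le\frac{\|\mathbf u\|}{\mathbf u^T\boldsymbol\pi}\Big(|\boldsymbol\Delta'|+\frac{|\boldsymbol\Pi\mathbf V|}\alpha\Big)+\sqrt M\,|\boldsymbol\Xi'|.$$

Inserting this into (22) gives $|\boldsymbol\Delta|\le\kappa y+\chi|\boldsymbol\Pi\mathbf V|/\alpha$. Since $\alpha\kappa\le1/2$ and $\chi\ge1$, we obtain $y\le4\chi|\boldsymbol\Pi\mathbf V|$. Finally, $\kappa_W\le\kappa/2\le1/(4\alpha)$, so

$$|\mathbf H+\boldsymbol\Pi\mathbf P|=|\boldsymbol\Pi(\boldsymbol\Xi'+\boldsymbol\Delta)|\le\Big(\kappa_W+\frac1\alpha\Big)y\le\frac{5\chi}\alpha|\boldsymbol\Pi\mathbf V|.$$

(b) Let $n$ be twice the diameter. In $n$ rounds, the network can sum along a shortest-path in-tree and broadcast the average along an out-tree. It can therefore output $\mathbf H_k=\mathbf 0$ for $k<n$, and $\mathbf H_k=-\boldsymbol\Pi\mathbf P_{(j-1)n}$ for $jn\le k<(j+1)n$, $j\ge1$. The error at time $k$ is a sum of at most $2n$ of the most recent increments $\boldsymbol\Pi\mathbf V_l$. Young's inequality gives gain $2n$. ∎

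## Appendix B: Proof of Theorem 4

Call the two node sets $\mathcal A$ and $\mathcal B$. Let $n$ be the smallest odd integer with $(n-1)d>K$. Then $n\le K/d+3\le4K/d$. Work in $\mathbb R^{2n}$, and put

$$a=\frac R{\sqrt{2nM}},\qquad b=\frac G{2\sqrt{qn}}.$$

**The instances.** For $\sigma\in\{-1,1\}$, define the following problem.

- Nodes in $\mathcal A$ have objective $bx_{2n}$ and constraints $x_1=a$ and $x_{2i}=x_{2i+1}$ for $1\le i<n$.
- Nodes in $\mathcal B$ have objective zero and constraints $x_{2i-1}=x_{2i}$ for $1\le i\le n$, except that the middle equation is $x_{n+1}=\sigma x_n$.
- All other nodes have objective zero and no constraint.

The only feasible point is $\mathbf x^*=a(1,\dots,1,\sigma,\dots,\sigma)$, with $n$ entries of each kind. Thus $\|\mathbf X^*\|=R$ and $F^*=\sigma qab$.

Define $\boldsymbol\lambda$ by $\lambda_j=\sigma b(-1)^jx_j^*/a$. It is normal to the constraint set of $\mathcal B$, and $\boldsymbol\lambda-b\mathbf e_{2n}$ is normal to that of $\mathcal A$. Assigning $\boldsymbol\lambda$ to $\mathcal A$, $-\boldsymbol\lambda$ to $\mathcal B$, and zero elsewhere gives an optimal pair with $\|\mathbf G^*\|^2=4qnb^2=G^2$.

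**Propagation.** Give coordinate $j$ the depth $\min\{j,2n+1-j\}$. Only nodes in $\mathcal A$ can create an entry of depth one from vectors having none.

For $2\le j\le n$, the first nonzero entry of depth at least $j$ must come from projecting a vector with a nonzero entry of depth $j-1$. This projection takes place in $\mathcal B$ if $j$ is even, and in $\mathcal A$ if $j$ is odd. Until then, entries of depth $j-1$ can originate only in the other set. Each new depth therefore costs at least $d$ rounds.

Since $K<(n-1)d$, coordinates $n$ and $n+1$ vanish in every vector held after $K$ rounds. All oracle answers, and hence the outputs, are the same for both values of $\sigma$.

**Optimality gap.** The two instances have the same objective and optimal values $\pm qab$. For one of them,

$$|F(\mathbf X)-F^*|\ge qab=\sqrt{\frac qM}\,\frac{GR}{2\sqrt2\,n}\ge\sqrt{\frac qM}\,\frac{dGR}{12K}.$$

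**Consensus.** For $v\in\mathcal A$ and $u\in\mathcal B$, local feasibility gives

$$\sum_{i=1}^{(n-1)/2}(x^v_{2i-1}-x^v_{2i})=x_1^v-x_n^v=a,\qquad\sum_{i=1}^{(n-1)/2}(x^u_{2i-1}-x^u_{2i})=0.$$

Hence $\|\mathbf x^v-\mathbf x^u\|^2\ge a^2/n$. Pairing the nodes of $\mathcal A$ with those of $\mathcal B$ yields $\|\boldsymbol\Pi\mathbf X\|^2\ge qa^2/(2n)=qR^2/(4n^2M)$. The claim follows from $n\le4K/d$. ∎

## References

[1] F. Shahriari-Mehr and A. Panahi, "Double averaging and gradient projection: Convergence guarantees for decentralized constrained optimization," arXiv:2210.03232.

[2] F. Shahriari-Mehr, D. Bosch, and A. Panahi, "Decentralized constrained optimization: Double averaging and gradient projection," *IEEE CDC*, 2021.

[3] F. Shahriari-Mehr and A. Panahi, "Asynchronous decentralized optimization with constraints: Achievable speeds of convergence for directed graphs," arXiv:2401.03136.

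[4] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, 2017.

[5] S. Pu, W. Shi, J. Xu, and A. Nedić, "Push-pull gradient methods for distributed optimization in networks," *IEEE Trans. Autom. Control*, 2021.

[6] Z. Song, L. Shi, S. Pu, and M. Yan, "Provably accelerated decentralized gradient method over unbalanced directed graphs," arXiv:2107.12065.

[7] J. Xu, Y. Tian, Y. Sun, and G. Scutari, "Accelerated primal-dual algorithms for distributed smooth convex optimization over networks," arXiv:1910.10666.

[8] D. Kovalev, E. Borodich, A. Gasnikov, and D. Feoktistov, "Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks," arXiv:2405.18031.

[9] B. Gharesifard and J. Cortés, "Distributed continuous-time convex optimization on weight-balanced digraphs," arXiv:1204.0304.

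[10] N. S. Aybat and E. Yazdandoost Hamedani, "A primal-dual method for conic constrained distributed optimization problems," arXiv:1607.02536.

[11] G. Lan, Y. Ouyang, and Y. Zhou, "Graph topology invariant gradient and sampling complexity for decentralized and stochastic optimization," *SIAM J. Optim.*, 2023.

[12] C. Xi and U. A. Khan, "Distributed subgradient projection algorithm over directed graphs," arXiv:1602.00653.

[13] V. S. Mai and E. H. Abed, "Distributed optimization over directed graphs with row stochasticity and constraint regularity," arXiv:1806.07081.

[14] N. S. Aybat and E. Yazdandoost Hamedani, "A distributed ADMM-like method for resource sharing over time-varying networks," arXiv:1611.07393.

[15] V. Khatana and M. V. Salapaka, "DC-DistADMM: ADMM algorithm for constrained distributed optimization over directed graphs," arXiv:2003.13742.

[16] W. Jiang and T. Charalambous, "Fully distributed alternating direction method of multipliers in digraphs via finite-time termination mechanisms," arXiv:2107.02019.

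[17] K. Cai and H. Ishii, "Average consensus on general strongly connected digraphs," *Automatica*, 2012.

[18] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[19] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for non-smooth distributed optimization in networks," *NeurIPS*, 2018.

[20] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
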